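# Distributional regression: minimax CRPS-error bounds for model fitting under arbitrary tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fitting of a $K$-parameter model of conditional distributions from $n$ observations, with accuracy measured by the Continuous Ranked Probability Score (CRPS). For models that are Lipschitz in Wasserstein distance, Dombry and Zaoui (2024) bounded the estimation error by $O(\sqrt{K\log n/n})$ under sub-Gaussian assumptions. We determine the minimax estimation error up to universal constants, for every sample size, dimension and tail bound on the response. It is an explicit integral of the tail bound. Its order is $(K/n)\log^{3/2}(n/K)$ for sub-Gaussian responses and $(K/n)^{(p+1)/(p+2)}$ under a moment of any order $p>0$. The upper bounds allow arbitrary misspecification and are attained by mixtures of two members of the model, with no knowledge of the tails. Estimators restricted to the model cannot improve on $\sqrt{K/n}$ in general.

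## 1 Introduction

**Motivation and related literature.** Parametric probabilistic forecasts are commonly fitted by minimizing the empirical CRPS. The estimation error of a fit is the difference between its risk and the smallest risk in the model. Dombry and Zaoui (2024, Theorem 1) analysed empirical risk minimization (ERM) in a Wasserstein-Lipschitz model with a compact parameter set in $\mathbb R^K$. They assume that the response and the absolute moments of the forecasts are sub-Gaussian, with parameters $\beta_1$ and $\beta_2$. For large $n$, their bound at confidence level $1-\delta$ is
$$8\sqrt{(\beta_1^2+\beta_2^2)\log(2n^K/\delta)/n}.\tag{1}$$
Under moments of order $p\ge2$, their Theorem 4 gives the rate $n^{-p/(2(p+K))}$. They leave the minimax rates open.

Faster rates are known for bounded responses. The CRPS is mixable on a bounded interval (V'yugin and Trunov, 2019). Chai, Fan and Gu (2026) prove a fast-rate oracle inequality for generative networks, with an unspecified constant in front of the approximation error. They note that sub-Gaussian data cost further logarithmic factors. Nonparametric CRPS rates are studied by Pic et al. (2023), Madrid Padilla et al. (2025) and Kunkel, Trabs and Gneiting (2026). For other unbounded losses, there are results under moment conditions for finite dictionaries (Audibert, 2009), under small-ball conditions (Mendelson, 2017), and under Bernstein-type conditions (Dinh et al., 2016; Grünwald and Mehta, 2020). To our knowledge, none of these works identifies the minimax rate of the present problem.

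Our estimators build on aggregation for the square loss. Two-point mixtures appear in the star algorithm of Audibert (2007), and our criterion is a $Q$-aggregation criterion (Dai, Rigollet and Zhang, 2012; Lecué and Rigollet, 2014) restricted to midpoints. The analysis through a negative quadratic offset follows Liang, Rakhlin and Sridharan (2015) and Kanade, Rebeschini and Vaškevičius (2022). These methods already give an upper bound of order $K\log n/n$ in the bounded case. Inserting the test covariate into the criterion goes back to Vovk (2001), Azoury and Warmuth (2001) and Forster and Warmuth (2002).

**Contributions.** Let $\Delta$ be the Lipschitz constant of the model times the radius of its parameter set. If the response satisfies $\mathbb P(|Y|>t)\le\tau(t)$, we show that the minimax expected estimation error is, up to universal constants,
$$\int_0^\infty\min\Big\{\tau(t),\ \frac Kn\log\Big(1+\frac{n\Delta^2\tau(t)}{Kt^2}\Big)\Big\}\,dt .$$
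This holds for every non-increasing $\tau$, with no tail condition on the forecasts. We also prove bounds in probability. In particular, (1) is replaced by a bound of order $K\log^{3/2}(n/K)/n$ at fixed confidence, the condition involving $\beta_2$ is removed, and the exponent $3/2$ is shown to be exact.

**Structure of the paper.** Section 2 introduces the setting and the estimators. Section 3 states the upper bounds, the lower bounds and the resulting rates. Section 4 discusses examples. The proofs are in the appendices.

## 2 Background on distributional regression and main goals

### 2.1 Probabilistic forecasts and the CRPS

We identify a distribution on $\mathbb R$ with its c.d.f. Forecasts $F$ have a finite absolute moment $m_1(F)$. The CRPS and the Wasserstein distance are
$$S(F,y)=\int(F(z)-\mathbf 1_{\{y\le z\}})^2dz,\qquad W_1(F,G)=\int|F(z)-G(z)|\,dz .$$
These definitions give
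$$|S(F,y)-S(G,y)|\le2W_1(F,G),\qquad S(F,y)\le|y|+m_1(F),\tag{2}$$
$$S(F,y)-S(F,y')=\int_{y'}^y(2F(z)-1)\,dz .\tag{3}$$

### 2.2 Model fitting

We observe independent copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)\in\mathbb R^d\times\mathbb R$, whose law is $P$. A predictor is a measurable map $F:x\mapsto F_x$. Its risk and empirical risk are
$$\mathcal R(F)=\mathbb E[S(F_X,Y)],\qquad\hat{\mathcal R}_n(F)=\frac1n\sum_{i=1}^nS(F_{X_i},Y_i).$$
The model $(F_\theta)_{\theta\in\Theta}$ satisfies the regularity condition of Dombry and Zaoui (2024).

**Assumption 1** (regularity). The set $\Theta$ is a compact subset of the centred Euclidean ball of radius $R>0$ in $\mathbb R^K$. For some $L>0$, we have $W_1(F_{\theta,x},F_{\theta',x})\le L\|\theta-\theta'\|$ for all $\theta,\theta',x$. We put $\Delta=LR$.

The estimation error is
$$\mathcal E(F)=\mathcal R(F)-\inf_{\theta\in\Theta}\mathcal R(F_\theta).$$
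To allow infinite risks, we read this as $\mathbb E[S(F_X,Y)-S(F_{\theta^*,X},Y)]$. Here $\theta^*$ minimizes $\theta\mapsto\mathbb E[S(F_{\theta,X},Y)-S(F_{\theta_0,X},Y)]$ for a fixed $\theta_0\in\Theta$, a map that is finite and continuous by (2). For a data-dependent predictor, $\mathcal E$ is computed conditionally on the sample. The ERM estimator is $F_{\hat\theta_n}$, where $\hat\theta_n$ minimizes $\hat{\mathcal R}_n(F_\theta)$.

**Goal:** find the smallest estimation error that can be guaranteed under Assumption 1 and a given tail bound.

### 2.3 Segment estimators

For $a=(\theta_1,\theta_2)\in\Theta^2$, let $G_a=(F_{\theta_1}+F_{\theta_2})/2$. Given a quadratic criterion $\mathcal Q$, its average along the segment from $F_{\theta_1}$ to $F_{\theta_2}$ is
$$J_{\mathcal Q}(a)=\tfrac16\big(\mathcal Q(F_{\theta_1})+4\mathcal Q(G_a)+\mathcal Q(F_{\theta_2})\big).$$
Ties in all minimizations are broken lexicographically. The **segment estimator** is
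$$\hat F_n=G_{\hat a},\qquad\hat a=\arg\min_{a\in\Theta^2}J_{\hat{\mathcal R}_n}(a).$$

A second version uses the covariate $x$ at which the forecast is requested. For $n\ge2$, put $k=\lfloor n/2\rfloor$ and
$$\mathcal Q_x(F)=\frac1k\sum_{i=1}^k\big(S(F_{X_i},Y_i)-S(F_{X_i},Y_{2k})\big)+\frac1k\Big(S(F_x,Y_{2k})+\sum_{i=k+1}^{2k-1}S(F_{X_i},Y_{2k})\Big).$$
The **transductive segment estimator** is
$$\tilde F_{n,x}=G_{\tilde a(x),x},\qquad\tilde a(x)=\arg\min_{a\in\Theta^2}J_{\mathcal Q_x}(a).$$
Neither estimator has a tuning parameter.

## 3 Main results

The letters $c,C$ denote positive universal constants whose values may change from line to line. A *tail bound* is any non-increasing function $\tau:(0,\infty)\to[0,1]$. For $u,s>0$, define
$$\Psi_\tau(u)=\int_0^\infty\min\Big\{\tau(t),\,u\log\Big(1+\frac{\Delta^2\tau(t)}{ut^2}\Big)\Big\}dt,$$
$$\Phi_\tau(s)=\inf\big\{bs+\Delta\sqrt{s\tau(b)}\ :\ b>0\text{ such that }b\ge\Delta\text{ or }\tau(b)=0\big\}.$$
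Both are always finite.

### 3.1 Estimation error in model fitting

The first result involves the largest score in the model,
$$\xi=\sup_{\theta\in\Theta}S(F_{\theta,X},Y)\le|Y|+m_1(F_{\theta_0,X})+2\Delta .\tag{4}$$
By (4), $\xi$ is sub-Gaussian under the hypotheses of Theorem 1 of Dombry and Zaoui (2024). It has a moment of order $p$ under those of their Theorem 4.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\mathbb P(\xi>t)\le\tau(t)$ for all $t>0$. Then $\mathbb E[\mathcal E(\hat F_n)]\le C\Psi_\tau(K/n)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E(\hat F_n)\le C\Big\{\Psi_\tau\Big(\frac Kn\Big)+\Phi_\tau\Big(\frac{\log(1/\delta)}n\Big)\Big\}.$$
*The same bounds hold for the ERM estimator if the model is well specified or closed under mixtures.*

In expectation, only the tail of the response matters.

**Theorem 2.** *Suppose that Assumption 1 holds, that $n\ge2$, and that $\mathbb P(|Y-y_0|>t)\le\tau(t)$ for some $y_0\in\mathbb R$ and all $t>0$. Then*
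$$\mathbb E[\mathcal E(\tilde F_n)]\le C\,\Psi_\tau(K/n).$$

For ERM in a general model, routine chaining removes both the logarithm and the tail assumptions from (1).

**Proposition 1.** *Under Assumption 1 alone, with probability at least $1-\delta$,*
$$\mathcal E(F_{\hat\theta_n})\le C\Delta\sqrt{(K+\log(1/\delta))/n}.$$

### 3.2 Minimax lower bounds

Given a model, call a law *$\tau$-dominated* if $\max\{|Y|,\ \xi,\ \sup_\theta m_1(F_{\theta,X})\}$ exceeds $t$ with probability at most $\tau(t)$, for all $t>0$.

**Theorem 3.** *Fix $n,K\ge1$, $L,R>0$ and a tail bound $\tau$. For each statement below, there are a model satisfying Assumption 1 and a finite family of laws for which the statement holds.*

*i) The laws are $\tau$-dominated and the model is well specified. For every estimator $\hat F$, one of the laws gives*
$$\mathbb P\big(\mathcal E(\hat F)\ge c\,\Psi_\tau(K/n)\big)\ge1/4 .$$

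*ii) Fix also $\delta\in(0,1/8]$ with $s=\log(1/\delta)/n\le\tau(\Delta)$. The laws are $\tau$-dominated and the model is well specified. For every estimator $\hat F$, one of the laws gives $\mathbb P(\mathcal E(\hat F)\ge c\,\Phi_\tau(s))>\delta$.*

*iii) Suppose $K\le n$. Responses and forecasts are supported in $[-\Delta/4,\Delta/4]$. For every $\Theta$-valued estimator $\hat\theta$, one of the laws gives $\mathbb P(\mathcal E(F_{\hat\theta})\ge c\Delta\sqrt{K/n})\ge1/4$.*

The estimation error is nonnegative in a well-specified model. Theorems 2 and 3-i) therefore give, for all $n\ge2$ and all $K,L,R,\tau$,
$$c\,\Psi_\tau(K/n)\ \le\ \sup_{(F_\theta)}\ \inf_{\hat F}\ \sup_{P:\ \mathbb P(|Y|>\cdot)\le\tau}\mathbb E[\mathcal E(\hat F)]\ \le\ C\,\Psi_\tau(K/n),\tag{5}$$
where the outer supremum is over models satisfying Assumption 1.

By i) and ii), the probability bound of Theorem 1 is optimal for $e^{-n\tau(\Delta)}\le\delta\le1/8$. By iii), no analysis of ERM can give these fast rates in general. For the square loss, this limitation of non-convex models is classical (Lee, Bartlett and Williamson, 1998).

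### 3.3 Sub-Gaussianity and beyond

**Corollary 1.** *Fix $\Delta,\beta,\alpha,p>0$. As $u,s\to0$, the functionals have the following exact orders.*

| Tails | $\tau(t)$ | $\Psi_\tau(u)$ | $\Phi_\tau(s)$ |
|---|---|---|---|
| bounded | $\mathbf 1_{\{t<\beta\}}$ | $u\log(1/u)$ | $s$ |
| exponential type | $\min\{1,2e^{-(t/\beta)^\alpha}\}$ | $u\log^{1+1/\alpha}(1/u)$ | $s\log^{1/\alpha}(1/s)$ |
| polynomial | $\min\{1,(\beta/t)^p\}$ | $u^{(p+1)/(p+2)}$ | $s^{(p+1)/(p+2)}$ |
| unrestricted | $1$ | $\sqrt u$ | $\sqrt s$ |

*The minimax rate is still $(K/n)^{(p+1)/(p+2)}$ if the polynomial tail bound is replaced by the bound $\beta^p$ on the $p$-th moment.*

Taking $\alpha=2$ shows that the minimax rate under the hypotheses of (1) is $(K/n)\log^{3/2}(n/K)$. This rate is attained in probability even if only the response is sub-Gaussian, by the following modification of the segment estimator.

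Put $j=K+\lceil6\log(8/\delta)\rceil$. Let $y_-$ and $y_+$ be the $j$-th smallest and $j$-th largest of $Y_1,\dots,Y_k$, with $k=\lfloor n/2\rfloor$. Replace each forecast by its image under the projection onto $[y_-,y_+]$. Let $\check F_n$ be the segment estimator of this clipped model, computed on the last $n-k$ observations.

**Corollary 2.** *Suppose that Assumption 1 holds and that $\mathbb E e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2\beta^2/2}$ for all $\lambda\in\mathbb R$. If $n\ge4j$, then with probability at least $1-\delta$,*
$$\mathcal E(\check F_n)\le\frac{C\beta\sqrt{\log(n/j)}}{n}\Big\{K\log\Big(e+\frac{n\Delta^2}{K\beta^2}\Big)+\log\frac2\delta\Big\}.$$

## 4 Examples: EMOS and distributional regression networks

In Ensemble Model Output Statistics (EMOS) and in distributional regression networks, the forecast belongs to a location-scale family whose parameters depend on $x$. With a compact parameter set, bounded covariates and a Lipschitz activation, Assumption 1 holds on the support of $X$ (Dombry and Zaoui, 2024, proof of Proposition 1). This is all that our upper bounds require.

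An equal mixture of two such forecasts therefore competes with the best single one at the rates of Corollary 1, however misspecified the family is. As with ERM, the guarantees concern a global minimizer of a possibly non-convex criterion. The lower bounds concern the worst Lipschitz model, and a particular model may be easier.

## 5 Conclusion

Formula (5) gives the minimax expected error of CRPS model fitting for every tail bound on the response. In probability, we obtain the same rate from a tail bound on the largest score, or from a sub-Gaussian bound on the response alone. We have not determined whether a general tail bound on the response alone suffices in probability.

## A Empirical processes and concentration inequalities

We write $Pf=\int f\,dP$ and denote the empirical measure by $P_n$. Throughout the appendices,
$$u=\frac Kn,\qquad s=\frac{\log(1/\delta)}n,\qquad r(t)=\frac{\Delta^2\tau(t)}{ut^2},\qquad\psi(t)=\min\{\tau(t),u\log(1+r(t))\},$$
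so that $\Psi_\tau(u)=\int_0^\infty\psi$.

Equip $T=\Theta^2$ with the distance $\rho(a,a')=\max_{i=1,2}\|\theta_i-\theta_i'\|/R$, and put $a^*=(\theta^*,\theta^*)$. The set $T$ lies in the unit ball of the corresponding norm on $\mathbb R^{2K}$. For $\epsilon\le1$, it is therefore covered by at most $(3/\epsilon)^{2K}$ closed balls of radius $\epsilon$ centred in $T$.

### A.1 Two classical inequalities

Let $\mathcal G$ be a bounded class of measurable functions, separable in the uniform norm, and let $W=\sup_{f\in\mathcal G}|(P_n-P)f|$. If $0\in\mathcal G$, symmetrization and Dudley's bound give
$$\mathbb EW\le\frac C{\sqrt n}\,\mathbb E\int_0^\infty\sqrt{\log\mathcal N(\mathcal G,L^2(P_n),\eta)}\,d\eta,\tag{6}$$
where $\mathcal N$ is the covering number (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8).

If $|f|\le m$ almost surely and $Pf^2\le\sigma^2$ on $\mathcal G$, the inequality of Bousquet (2002) implies that, with probability at least $1-\delta$,
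$$W\le2\mathbb EW+\sigma\sqrt{2s}+3ms.\tag{7}$$

### A.2 An offset inequality for arbitrary tails

Call a family $(Z_a)_{a\in T}$ of measurable functions *admissible with envelope* $\zeta$ if $\zeta$ is finite and, pointwise,
$$Z_{a^*}=0,\qquad|Z_a-Z_{a'}|\le\Delta\rho(a,a'),\qquad|Z_a|\le\zeta .$$
In particular $|Z_a|\le2\Delta$. Put $V_a=Z_a^2/\zeta$, with $0/0=0$. Since $|V_a-V_{a'}|\le2|Z_a-Z_{a'}|$ and $V_a\le\zeta$, the family $(V_a/2)$ is also admissible with envelope $\zeta$. For $\gamma\in(0,1]$, define
$$M_\gamma=\sup_{a\in T}\big\{|(P_n-P)Z_a|-\gamma PV_a\big\}\ge0 .$$

**Proposition 2.** *Let $(Z_a)$ be admissible with envelope $\zeta$, and suppose that $P(\zeta>t)\le\tau(t)$ for all $t>0$. Then $\mathbb EM_\gamma\le C_\gamma\Psi_\tau(u)$. With probability at least $1-\delta$,*
$$M_\gamma\le C_\gamma\big(\Psi_\tau(u)+\Phi_\tau(s)\big).$$
*The constant $C_\gamma$ depends only on $\gamma$.*

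The proof splits the sample space according to the size of $\zeta$. The following lemma treats one layer.

**Lemma 1.** *Let $P(A)\le\pi$ and $M(A)=\sup_a\{|(P_n-P)(Z_a\mathbf 1_A)|-\gamma P(V_a\mathbf 1_A)\}$. Then*
$$\mathbb EM(A)\le C\Delta\min\{\pi,\sqrt{u\pi}\}.\tag{8}$$
*If moreover $\zeta\le b$ on $A$, then*
$$\mathbb EM(A)\le\frac{Cb}\gamma\min\Big\{\pi,\ u\log\Big(e+\frac{\Delta^2\pi}{ub^2}\Big)\Big\}.\tag{9}$$

*Proof.* The terms linear in $\pi$ follow from $M(A)\le(P_n(A)+P(A))\sup_a\|Z_a\mathbf 1_A\|_\infty$.

For $\epsilon\in(0,1]$, consider the functions $(Z_a-Z_{a'})\mathbf 1_A$ with $\rho(a,a')\le2\epsilon$. Their $L^2(P_n)$ norms are at most $2\Delta\epsilon\sqrt{P_n(A)}$. For $\eta\le1$, they are covered by $(3/\eta)^{4K}$ balls of radius $2\Delta\eta\sqrt{P_n(A)}$. By Jensen's inequality, $\mathbb E\sqrt{P_n(A)}\le\sqrt\pi$ and $\int_0^\epsilon\sqrt{\log(3/\eta)}\,d\eta\le\epsilon\sqrt{1+\log(3/\epsilon)}$. Hence (6) gives
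$$\mathbb E\sup_{\rho(a,a')\le2\epsilon}\big|(P_n-P)\big((Z_a-Z_{a'})\mathbf 1_A\big)\big|\le C\Delta\epsilon\sqrt{u\pi\log(3/\epsilon)}.\tag{10}$$
Taking $\epsilon=1$ and $a'=a^*$ proves (8).

For (9), cover $T$ by $N\le(3/\epsilon)^{2K}$ nonempty compact subsets of diameter at most $2\epsilon$. In the $i$-th subset, choose a minimizer $a_i$ of the continuous map $a\mapsto P(V_a\mathbf 1_A)$. Then $M(A)$ is at most the supremum in (10) plus
$$M'=\max_{i\le N}\big\{|(P_n-P)(Z_{a_i}\mathbf 1_A)|-\gamma P(V_{a_i}\mathbf 1_A)\big\}.$$
Let $f=\pm Z_{a_i}\mathbf 1_A$ and $\lambda=\gamma/b$. Then $|\lambda f|\le1$ and $\lambda Pf^2\le\gamma P(V_{a_i}\mathbf 1_A)$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E\exp\big(n\lambda\{(P_n-P)f-\gamma P(V_{a_i}\mathbf 1_A)\}\big)\le1 .$$
Summing over the $2N$ choices of $f$ and applying Jensen's inequality gives $\mathbb EM'\le b\log(2N)/(\gamma n)$.

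Finally take $\epsilon=(1+\Delta^2\pi/(ub^2))^{-1/2}$. Then $\Delta\epsilon\sqrt{u\pi}\le bu$, so both contributions are at most $C\gamma^{-1}bu\log(3/\epsilon)$. This proves (9). ∎

*Proof of Proposition 2.* Both $\Psi_\tau$ and $\Phi_\tau$ are non-decreasing in $\tau$. We may thus take $\tau(t)=P(\zeta>t)$, which is right-continuous.

*Expectation.* Let $B=\inf\{t\ge\Delta:r(t)\le1\}$, so that $\Delta\le B<\infty$ and $r(B)\le1$. Put $\bar\psi(t)=\min\{\tau(t),u\log(e+r(t))\}$. We claim that
$$\bar\psi(t)\le2\psi(t)\qquad\text{for }0<t<B.\tag{11}$$
If $r(t)\ge1$, this follows from $e+r\le(1+r)^2$. Otherwise $t<\Delta$, and $u\log(1+r(t))\ge ur(t)/2\ge\tau(t)/2$, which again gives (11).

Let $b_j=2^{-j}B$ and $A_j=\{b_j/2<\zeta\le b_j\}$ for $j\ge0$, and let $A_\infty=\{\zeta>B\}$. The functions $Z_a$ and $V_a$ vanish on $\{\zeta=0\}$, so
$$M_\gamma\le M(A_\infty)+\sum_{j\ge0}M(A_j).$$
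For every $t\in(b_j/4,b_j/2)$, we can apply (9) to $A_j$ with $b=b_j$ and $\pi=\tau(t)$. This gives $\mathbb EM(A_j)\le C\gamma^{-1}b_j\bar\psi(t)$. Averaging over $t$ and summing over $j$,
$$\sum_{j\ge0}\mathbb EM(A_j)\le\frac C\gamma\int_0^{B/2}\bar\psi .$$
For the top layer, use (8) together with $\Delta\le B$ and $\Delta\sqrt{\tau(B)}\le B\sqrt u$:
$$\mathbb EM(A_\infty)\le CB\min\{\tau(B),u\}\le C\int_0^B\bar\psi .$$
The expectation bound now follows from (11).

*Deviation.* We use a standard reweighting argument, as in Bartlett, Bousquet and Mendelson (2005). Let $b\ge\Delta$ or $\tau(b)=0$. In both cases $|Z_a|\le2b$ almost surely. Splitting on $\{\zeta\le b\}$ gives $PZ_a^2\le bPV_a+4\Delta^2\tau(b)$.

For $w>0$, put $f_a=wZ_a/(w+PV_a)$ and $W=\sup_a|(P_n-P)f_a|$. Then
$$|f_a|\le2b,\qquad Pf_a^2\le bw+4\Delta^2\tau(b),\qquad W\le M_{\gamma/4}+\gamma w/4 .$$
By (7), with probability at least $1-\delta$,
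$$W\le2\mathbb EM_{\gamma/4}+\gamma w/2+\sqrt{2sbw}+\Delta\sqrt{8s\tau(b)}+6bs .$$
The right side is at most $\gamma w$ when $w$ is a large enough multiple, depending only on $\gamma$, of $\Psi_\tau(u)+bs+\Delta\sqrt{s\tau(b)}$. On this event, $|(P_n-P)Z_a|\le\gamma(w+PV_a)$ for all $a$, that is, $M_\gamma\le\gamma w$. Taking $b$ along a minimizing sequence for $\Phi_\tau(s)$ completes the proof. ∎

## B Proof of the results of Section 3.1

**Lemma 2.** *Suppose that, for a Hilbert seminorm $\|\cdot\|$ and all predictors $F,G$,*
$$\mathcal Q\big(\tfrac{F+G}2\big)=\tfrac12\big(\mathcal Q(F)+\mathcal Q(G)\big)-\tfrac14\|F-G\|^2 .$$
*If $a$ minimizes $J_{\mathcal Q}$, then $\mathcal Q(G_a)+\frac13\|G_a-F_\theta\|^2\le\mathcal Q(F_\theta)$ for every $\theta\in\Theta$.*

*Proof.* Write $a=(\theta_1,\theta_2)$ and $\nu=\|F_{\theta_1}-F_{\theta_2}\|^2$. The hypothesis gives the following identities, valid for any pair:
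$$J_{\mathcal Q}(a)=\mathcal Q(G_a)+\frac\nu{12}=\frac{\mathcal Q(F_{\theta_1})+\mathcal Q(F_{\theta_2})}2-\frac\nu6 .$$
By minimality and the parallelogram law,
$$\begin{aligned}2\mathcal Q(G_a)+\frac\nu6&\le J_{\mathcal Q}(\theta_1,\theta)+J_{\mathcal Q}(\theta_2,\theta)\\&=\mathcal Q(G_a)+\frac\nu4+\mathcal Q(F_\theta)-\frac16\Big(2\|G_a-F_\theta\|^2+\frac\nu2\Big).\end{aligned}$$
The terms in $\nu$ cancel, which proves the claim. ∎

In the rest of this appendix, let
$$h_{a,x}=G_{a,x}-F_{\theta^*,x},\qquad q_a(x)=\int h_{a,x}(z)^2dz,\qquad D_a(x,y)=S(G_{a,x},y)-S(F_{\theta^*,x},y).$$
Thus $\mathcal E(G_a)=PD_a$. Assumption 1 gives $\int|h_{a,x}-h_{a',x}|\le\Delta\rho(a,a')$. Using (2) and $|h_{a,x}|\le1$, we see that $D_a$ and $q_a$ are $2\Delta$-Lipschitz in $a$.

By convexity, both scores in $D_a$ lie in $[0,\xi]$. Since $\sqrt{S(F,y)}$ is the $L^2(dz)$ distance between $F$ and $\mathbf 1_{[y,\infty)}$, the triangle inequality gives
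$$|D_a|\le\xi,\qquad q_a\le4\xi,\qquad\max\{|D_a|,q_a\}\le2\sqrt{\xi q_a}.\tag{12}$$

*Proof of Theorem 1.* Put $Z_a=D_a/3+q_a/9$. By (12), this family is admissible with envelope $\xi$, and $V_a\le q_a$. Lemma 2 applies to $\hat{\mathcal R}_n$ with $\|F-G\|^2=n^{-1}\sum_i\int(F_{X_i}-G_{X_i})^2$. With $\theta=\theta^*$, it yields $P_nZ_{\hat a}\le0$. Therefore
$$\mathcal E(\hat F_n)=3PZ_{\hat a}-\tfrac13Pq_{\hat a}\le3(P-P_n)Z_{\hat a}-\tfrac13PV_{\hat a}\le3M_{1/9}.$$
Proposition 2 gives both bounds.

For ERM, take $Z_a=D_a/2$, which is also admissible with envelope $\xi$ and satisfies $V_a\le q_a$. Let $a=(\hat\theta_n,\hat\theta_n)$, so that $P_nD_a\le0$. If the model is well specified or closed under mixtures, then for $\lambda\in(0,1)$,
$$0\le\mathcal E\big((1-\lambda)F_{\theta^*}+\lambda G_a\big)=\lambda PD_a-\lambda(1-\lambda)Pq_a .$$
Dividing by $\lambda$ and letting $\lambda\to0$ gives $PD_a\ge Pq_a$. Hence $PD_a\le2(P-P_n)D_a-Pq_a\le4M_{1/4}$, and Proposition 2 applies again. ∎

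*Proof of Proposition 1.* We have $\mathcal E(F_{\hat\theta_n})\le\sup_a|(P_n-P)D_a|$. Apply (10) to $Z_a=D_a/2$, with $A$ the whole space and $\epsilon=1$. The supremum then has mean at most $C\Delta\sqrt u$. Since $|D_a|\le4\Delta$, inequality (7) proves the claim when $s\le1$. For $s>1$, it follows from $\mathcal E(F_{\hat\theta_n})\le4\Delta$. ∎

*Proof of Theorem 2.* Condition on $Y_{2k}=y'$, and let $(X,Y)$ be an independent test pair. Let $P'$ be the empirical measure of the first $k$ observations. Let $P''$ be that of the $k$ pairs
$$(X_{k+1},Y_{k+1}),\dots,(X_{2k-1},Y_{2k-1}),(X,Y).$$
The minimizer $\tilde a=\tilde a(X)$ is a symmetric function of these last $k$ pairs. By exchangeability,
$$\mathbb E[\mathcal E(\tilde F_n)\mid y']=\mathbb E[D_{\tilde a}(X,Y)\mid y']=\mathbb E[P''D_{\tilde a}\mid y'].\tag{13}$$

Define $Z_a(x,y)=\int_{y'}^yh_{a,x}(z)\,dz$. This family is admissible with envelope $\zeta=|y-y'|$, and the Cauchy–Schwarz inequality gives $V_a\le q_a$. By (3), $D_a(x,y)=D_a(x,y')+2Z_a(x,y)$. Consequently
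$$\mathcal Q_X(G_a)-\mathcal Q_X(F_{\theta^*})=2P'Z_a+P''(D_a-2Z_a).$$
Again by (3), the first sum in $\mathcal Q_X$ is affine in the predictor. So Lemma 2 applies, with $\|G_a-F_{\theta^*}\|^2=P''q_a$. At $a=\tilde a$, it gives
$$\begin{aligned}P''D_a&\le2(P''-P')Z_a-\tfrac13P''V_a\\&=2\big\{(P''-P)Z_a-\tfrac1{18}PV_a\big\}+2\big\{(P-P')Z_a-\tfrac1{18}PV_a\big\}+\tfrac23\big\{(P-P'')\tfrac{V_a}2-\tfrac16PV_a\big\}.\end{aligned}$$
Proposition 2, with sample size $k$, bounds the expected supremum of each term in braces. For the third, we use that $(V_a/2)$ is admissible and that $(V_a/2)^2/\zeta\le V_a$. Thus (13) is at most $C\Psi_{\tau_{y'}}(K/k)$, where $\tau_{y'}(t)=\mathbb P(|Y-y'|>t)$. Since $n/3\le k\le n$, we have $\Psi_{\tau_{y'}}(K/k)\le3\Psi_{\tau_{y'}}(u)$.

It remains to average over $y'$. The integrand of $\Psi$ is an increasing concave function of the value $\tau(t)$, vanishing at zero. For a fixed value of $\tau(t)$, it is non-increasing in $t$. Moreover $\mathbb E[\tau_{Y_{2k}}(t)]\le2\tau(t/2)$. Jensen's inequality therefore gives
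$$\mathbb E\big[\Psi_{\tau_{Y_{2k}}}(u)\big]\le\int_0^\infty2\psi(t/2)\,dt=4\Psi_\tau(u).\qquad∎$$

## C Proof of the results of Section 3.2

We use the following form of Assouad's lemma.

**Lemma 3.** *Let $(P_\omega)$ be indexed by a finite cube $\{-1,1\}^I$. Suppose that $P_\omega^{\otimes n}$ and $P_{\omega'}^{\otimes n}$ are within total variation $1/4$ whenever $\omega,\omega'$ differ in one coordinate. For any weights $w_i\ge0$ and any estimator $\hat\omega$, there is an $\omega$ under which*
$$\sum_iw_i\mathbf 1_{\{\hat\omega_i\ne\omega_i\}}\ge\tfrac18\sum_iw_i$$
*with probability at least $1/4$.*

*Proof.* We may assume $\sum_iw_i=1$. Draw $\omega$ uniformly. Each coordinate is misestimated with probability at least $(1-1/4)/2=3/8$. The weighted sum lies in $[0,1]$ and has mean at least $3/8$, so it is at least $1/8$ with probability at least $1/4$. ∎

Two further facts will be used. First, a volume comparison shows that a maximal $1/2$-separated subset of the unit ball of $\mathbb R^K$ has at least $2^K$ points. We fix a map $\iota$ from $\{-1,1\}^K$ to this ball such that $\|\iota(\omega)-\iota(\omega')\|\ge1/2$ for $\omega\ne\omega'$.

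Second, for $\epsilon\le1/9$, the Kullback–Leibler divergence between the Bernoulli laws with parameters $1/2\pm\epsilon$ is at most $4\epsilon^2/(1/4-\epsilon^2)\le17\epsilon^2$. If two laws differ only in this way, at an atom of $X$ of mass $\pi$, their $n$-fold products satisfy
$$\mathrm{KL}\le17n\pi\epsilon^2.\tag{14}$$
Put $\kappa=1/243$. When $n\pi\epsilon^2=\kappa$, the divergence is below $1/8$, and Pinsker's inequality bounds the total variation by $1/4$.

*Proof of Theorem 3-i).*

**Step 1: discretizing the integral.** With $\sup\emptyset=0$, define for $\ell\ge1$
$$b_\ell=\sup\{t>0:\tau(t)\ge\ell u,\ r(t)\ge2^{\ell-1}\},\qquad H=\int_0^\Delta\min\{\tau(t),u\}\,dt .$$
The $b_\ell$ are finite and non-increasing, and they vanish for $\ell>1/u$. We claim that
$$\Psi_\tau(u)\le3u\sum_\ell b_\ell+2H.\tag{15}$$
Put $t_0=\max\{b_1,\Delta\}$ and split the integral into three ranges.

- For $t<b_1$, the number of indices $\ell$ satisfying both conditions at $t$ is $N(t)=\lfloor\min\{\tau(t)/u,1+\log_2r(t)\}\rfloor\ge1$. Hence $\psi(t)\le2uN(t)$, and this range contributes at most $2u\sum_\ell b_\ell$.
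- For $b_1<t\le\Delta$, we have $r(t)\ge\tau(t)/u$, which forces $\tau(t)<u$. This range contributes at most $H$.
- For $t>t_0$, we have $r(t)\le\tau(t)/u$, which forces $r(t)<1$. Hence $\Delta^2\tau(t_0+)\le ut_0^2$. Since $\psi\le ur$, this range contributes at most $\Delta^2\tau(t_0+)/t_0$. That is at most $ub_1$ if $t_0=b_1$, and at most $H$ if $t_0=\Delta$.

This proves (15). It now suffices to construct one model for each of its two terms, and to keep the model corresponding to the larger term.

**Step 2: the term $u\sum_\ell b_\ell$.** Put $t_\ell=b_{8\ell-7}/2$, and let $t_1\ge\dots\ge t_m$ be the positive terms of this sequence. Then
$$\tau(t_\ell)\ge\ell u,\qquad r(t_\ell)\ge256^{\ell-1},\qquad\sum_\ell b_\ell\le16\sum_{\ell\le m}t_\ell .$$
Set $\epsilon_\ell=\min\{1/9,\ 9^{-\ell}\Delta/t_\ell\}$ and $\pi_\ell=\kappa/(n\epsilon_\ell^2)$. We have
$$K\pi_\ell\le\tfrac13\big(u+81^{\ell-1}ut_\ell^2/\Delta^2\big)\le\tfrac13\big(u+2^{1-\ell}\tau(t_\ell)\big).$$
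Since $\tau(t_j)\le\tau(t_\ell)$ for $j\le\ell$, it follows that
$$K\sum_{j\le\ell}\pi_j\le\tfrac13\big(\ell u+2\tau(t_\ell)\big)\le\tau(t_\ell)\le1.\tag{16}$$

Let $X$ have distinct atoms $x_{i\ell}$ of mass $\pi_\ell$, for $i\le K$ and $\ell\le m$. Put the remaining mass at one further point. For $\omega\in\{-1,1\}^{K\times m}$, define $P_\omega$ as follows. At $x_{i\ell}$, the response equals $t_\ell$ with probability $1/2+\omega_{i\ell}\epsilon_\ell$ and equals $0$ otherwise. At all other points, it equals $0$.

The model consists of these conditional laws, indexed by
$$\theta(\omega)=8R\sum_{\ell\le m}9^{-\ell}\,\iota(\omega_{1\ell},\dots,\omega_{K\ell}),$$
which has norm at most $R$. If $\omega$ and $\omega'$ first differ at level $\ell=j$, then
$$\|\theta(\omega)-\theta(\omega')\|\ge8R\,9^{-j}\big(\tfrac12-\tfrac28\big)=2R\,9^{-j}.$$
Their forecasts agree at levels below $j$. At a level $\ell\ge j$, their Wasserstein distance is at most $2\epsilon_\ell t_\ell\le2\Delta9^{-j}$. Thus Assumption 1 holds.

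The response, the scores and the absolute moments are at most $t_\ell$ at $x_{i\ell}$, and they vanish elsewhere. For $t<t_1$, let $\ell$ be the last index with $t_\ell>t$. By (16), the probability that one of these quantities exceeds $t$ is at most $\tau(t_\ell)\le\tau(t)$. So the laws are $\tau$-dominated.

The model is well specified, so
$$\mathcal E(\hat F)=\iint\big(\hat F_x(z)-F_{\theta(\omega),x}(z)\big)^2dz\,P_X(dx).\tag{17}$$
The two possible c.d.f.s at $x_{i\ell}$ are at $L^2(dz)$ distance $2\epsilon_\ell\sqrt{t_\ell}$. Let $\hat\omega_{i\ell}$ select the one nearer to $\hat F_{x_{i\ell}}$. A wrong selection contributes at least $\pi_\ell\epsilon_\ell^2t_\ell=\kappa t_\ell/n$ to (17). By (14) and Lemma 3, under some $P_\omega$,
$$\mathcal E(\hat F)\ge\frac{\kappa u}8\sum_\ell t_\ell\ge\frac{\kappa u}{128}\sum_\ell b_\ell$$
with probability at least $1/4$.

**Step 3: the term $H$.** Let $I$ be uniform on $\{1,\dots,K\}$. Let $U\in[0,\Delta]$ be independent of $I$, with
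$$\mathbb P(U>t)=\tfrac14\min\{\tau(t+),u\}\qquad\text{for }0\le t<\Delta.$$
Then $\mathbb EU=H/4$. Let $X$ encode $(I,U)$, for instance through a first coordinate $2\Delta I+U$. Under $P_\omega$, for $\omega\in\{-1,1\}^K$, put $Y=\omega_IU/4$.

Let $\theta(\omega)=R\iota(\omega)$. The corresponding forecast is the point mass at $\omega_IU/4$, and is the point mass at $0$ for covariates not of the above form. Two forecasts are within Wasserstein distance $\Delta/2$, so Assumption 1 holds. The response, the scores and the absolute moments are at most $U$, so the laws are $\tau$-dominated.

If $\omega$ and $\omega'$ differ only in coordinate $i$, the two samples coincide unless some observation has $I=i$ and $U>0$. This has probability at most $nu/(4K)=1/4$.

On $\{I=i\}$, the two candidates have squared distance $\mathbb EU/(2K)=H/(8K)$ in the norm of (17). Selecting the nearer one, an error costs at least $H/(32K)$. Lemma 3 gives $\mathcal E(\hat F)\ge H/256$ with probability at least $1/4$ under some $P_\omega$. ∎

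*Proof of Theorem 3-ii).* Let $b=\sup\{t:\Delta^2\tau(t)\ge st^2\}$. Since $s\le\tau(\Delta)$, we have $b\ge\Delta$. Letting the variable in the definition of $\Phi_\tau$ decrease to $b$ gives $\Phi_\tau(s)\le2sb$.

Put $t=\max\{\Delta,b/2\}$, $\epsilon=\Delta/(9t)$ and $\pi=\kappa s/\epsilon^2$. Then $\epsilon\le1/9$ and $\pi=st^2/(3\Delta^2)\le\tau(t)$. Use the construction of Step 2 with a single atom of mass $\pi$, at which $Y=t$ with probability $1/2\pm\epsilon$. Index the two forecasts by antipodal parameters of norm $R$. Their Wasserstein distance is at most $2\Delta/9$, so Assumption 1 holds. Both laws are $\tau$-dominated.

By (14), the divergence between the two samples is at most $\frac18\log(1/\delta)$. Every test therefore errs, under one of the two laws, with probability at least $\frac14e^{-\mathrm{KL}}\ge\frac14\delta^{1/8}>\delta$ (Tsybakov, 2009, Theorem 2.2). An error of the nearest-candidate test implies $\mathcal E(\hat F)\ge\pi\epsilon^2t=\kappa st\ge\kappa\Phi_\tau(s)/4$. ∎

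*Proof of Theorem 3-iii).* Let $X$ be uniform on $K$ points $x_1,\dots,x_K$, and put $\epsilon=\sqrt{\kappa u}\le1/9$. At $x_i$, let $Y=\omega_i\Delta/4$ with probability $1/2+\epsilon$, and $Y=-\omega_i\Delta/4$ otherwise. The forecast with parameter $R\iota(\omega)$ is the point mass at $\omega_i\Delta/4$ at $x_i$, and the point mass at $0$ elsewhere. Assumption 1 holds as in Step 3.

The CRPS of a point mass is the absolute error, so each wrong sign adds exactly $\epsilon\Delta/K$ to the risk. By (14) and Lemma 3, $\mathcal E(F_{\hat\theta})\ge\epsilon\Delta/8$ with probability at least $1/4$ under one of the laws. ∎

## D Proofs for Section 3.3

For $t\le b$, we have $1+r(t)\le(1+\Delta^2/(ub^2))(b/t)^2$. Integrating the logarithm gives, for every $b>0$,
$$\Psi_\tau(u)\le bu\Big(2+\log\Big(1+\frac{\Delta^2}{ub^2}\Big)\Big)+\int_b^\infty\tau(t)\,dt .\tag{18}$$

*Proof of Corollary 1.* The upper bounds on $\Psi_\tau$ in the first two rows follow from (18), with $b=\beta$ and $b=\beta(2\log(1/u))^{1/\alpha}$ respectively. For the lower bounds, consider the intervals $(0,\beta)$ and $(0,\beta(\frac12\log(1/u))^{1/\alpha})$ respectively. On these intervals $\tau\ge\sqrt u$, and hence $\psi\ge\frac14u\log(1/u)$ for small $u$.

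Treat the last row as the case $p=0$ of the third, and put $b=(\Delta^2\beta^p/u)^{1/(p+2)}$. Then $r(t)\le(b/t)^{p+2}$, so
$$\Psi_\tau(u)\le ub\int_0^\infty\log(1+t^{-p-2})\,dt,$$
and the last integral is finite. For small $u$, we have $b\ge\max\{\Delta,\beta\}$ and $\tau(b)=ub^2/\Delta^2\ge u$. Thus $\psi\ge u\log2$ on $(0,b)$, and $\Psi_\tau(u)\ge ub\log2$.

The same lower bound holds for the smaller tail bound $\tau(b)\mathbf 1_{\{t<b\}}$, which forces a $p$-th moment at most $\beta^p$. Together with Markov's inequality for the upper bound, this proves the assertion on moments.

In the first row, $\Phi_\tau(s)=\beta s$ for small $s$. In the other rows, let $b$ solve $\Delta^2\tau(b)=sb^2$, so that $b\ge\Delta$ for small $s$. The two terms defining $\Phi_\tau$ are monotone in opposite directions and equal at $b$. Hence $sb\le\Phi_\tau(s)\le2sb$, which gives the stated orders. ∎

*Proof of Corollary 2.* Put $v=j/k\le1/2$. Write $Y_i=F_Y^{-1}(U_i)$, where $F_Y$ is the c.d.f. of $Y$ and the $U_i$ are independent uniform variables. The $j$-th smallest of $U_1,\dots,U_k$ satisfies
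$$P(Y<y_-)\le U_{(j)}\le P(Y\le y_-).$$
The binomial Chernoff bounds give $\mathbb P(U_{(j)}<v/2)\le e^{-j/6}$ and $\mathbb P(U_{(j)}>2v)\le e^{-j/4}$. The same argument applies to $y_+$. With probability at least $1-4e^{-j/6}\ge1-\delta/2$, we thus have
$$\min\{P(Y\le y_-),P(Y\ge y_+)\}\ge v/2,\qquad\max\{P(Y<y_-),P(Y>y_+)\}\le2v .$$
Condition on a first half-sample with these properties.

Let $t_0=\beta\sqrt{2\log(2/v)}\ge\beta$ and $\mathcal I=[y_-,y_+]$. The bounds $P(\pm(Y-\mathbb EY)\ge t)\le e^{-t^2/(2\beta^2)}$ imply $\mathcal I\subset[\mathbb EY-t_0,\mathbb EY+t_0]$. Integrating the two tails beyond $\mathcal I$,
$$\mathbb E[\operatorname{dist}(Y,\mathcal I)]\le2\Big(4vt_0+\int_{t_0}^\infty e^{-t^2/(2\beta^2)}dt\Big)\le9vt_0 .$$

The clipped version $F^{\mathcal I}$ of a forecast $F$ satisfies
$$S(F^{\mathcal I},y)=\int_{\mathcal I}(F(z)-\mathbf 1_{\{y\le z\}})^2dz+\operatorname{dist}(y,\mathcal I).$$
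This has two consequences. The best risk in the clipped model exceeds $\inf_\theta\mathcal R(F_\theta)$ by at most $9vt_0$. Also, projecting the responses onto $\mathcal I$ changes neither the segment estimator of the clipped model nor its estimation error within that model.

The clipped model satisfies Assumption 1, and after this projection its scores are at most $2t_0$. Apply Theorem 1 to the second half-sample, with $\tau=\mathbf 1_{\{t<2t_0\}}$ and confidence level $1-\delta/2$, and use (18). With total probability at least $1-\delta$,
$$\mathcal E(\check F_n)\le9vt_0+Ct_0\Big\{u\log\Big(e+\frac{\Delta^2}{u\beta^2}\Big)+\frac{\log(2/\delta)}n\Big\}.$$
The result follows from $v\le C(K+\log(2/\delta))/n$ and $t_0\le\beta\sqrt{2\log(n/j)}$. ∎
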